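# Global log-linear convergence and critical noise strength of the (1+1)-ES with success rule in noisy environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ESs) are known to converge log-linearly under multiplicative noise when an oracle sets the step-size and the function is spherical. We analyze the (1+1)-ES with the one-fifth success rule and reevaluation of the parent, on multimodal functions such as the Rastrigin function. For every positive noise strength below a constant times 1/d, where d is the dimension, we prove almost sure log-linear convergence to the *global* minimum from any initial state. The tolerated noise does not depend on the conditioning, and the bound on the rate has the order known for noiseless convex quadratics. In the limit of slow step-size adaptation, we determine exactly the noise strength that separates convergence from divergence. It depends only on the dimension, the noise distribution and the growth exponent of the function.

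**Keywords:** Noisy optimization, Evolution Strategies, Step-size adaptation, Global convergence, Convergence rates, Phase transition, Markov chains.

## 1 Introduction

Evolution Strategies (ESs) are often chosen for continuous minimization problems whose objective can be measured only with a random error. A standard model for such errors is *multiplicative noise* [1, 2]. An evaluation at $x\in\mathbb R^d$ returns

$$f(x)\,\xi, \tag{1}$$

where $f$ has minimal value zero and $\xi$ is drawn anew each time.

An ES perturbs its current solution $X_n$ by Gaussian mutations, and adapts their scale, the step-size, during the run. The classical mechanism is the success rule [3, 4], which increases the step-size when more than one fifth of the mutations succeed and decreases it otherwise. The aim is *log-linear* convergence to the optimum $x^*$, that is,

$$\lim_n \frac1n\ln\|X_n-x^*\|=\gamma \tag{2}$$

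with $\gamma<0$. If $\gamma>0$, one speaks of log-linear divergence.

Without noise, log-linear convergence of the (1+1)-ES with success rule has been proven on spherical, smooth positively homogeneous, convex quadratic and strongly convex functions [5, 6, 7, 8, 9], and for the function values under the Polyak–Łojasiewicz condition [10]. None of these functions has a non-global local minimum. On multimodal functions the guarantees concern stationary points [10, 11], and a success rule can leave the search in a wrong basin forever [12]. For a noiseless ES with recombination, Gissler [13] recently proved log-linear convergence, with high probability, to a local minimum near which the run is started.

With noise, much of the theory rests on approximations for $d\to\infty$ [1, 2]. Jebalia, Auger and Hansen [14] proved Eq. 2 for the (1+1)-ES on spherical functions, with $\gamma<0$ when $\xi$ has a positive lower bound. Their step-size is proportional to the unknown distance to the optimum, and they name this and the spherical model as limitations. They also recommend log-normal noise, which is used in benchmarks [15] but is not covered by their theorem. Cauwet [16] treats adaptive step-sizes, but needs noise that vanishes faster than in Eq. 1, so that with high probability no comparison is ever wrong.

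This paper addresses two questions. Does the (1+1)-ES with its actual step-size rule converge log-linearly under multiplicative noise? How much noise does it tolerate? We answer them for the variant, mentioned in the discussion of [14], that reevaluates the parent in each iteration. The function may have any number of local minima. Apart from continuity and a unique zero, we only ask that it be asymptotically homogeneous at the optimum and at infinity.

1. *Local minima do not affect the outcome.* If the rates of the two homogeneous models are negative, the ES converges almost surely and log-linearly to the global minimum, from every initial state (Theorem 1).
2. *The tolerated noise is of order $1/d$, whatever the conditioning.* On $x^THx$, every noise strength $0<s\le\kappa/d$ gives $\gamma\le-\kappa\min\{c,\lambda_{\min}(H)/\operatorname{Tr}H\}$. Here $c\in(0,1]$ is the adaptation rate, and $\kappa>0$ does not depend on $d$, $H$ or $c$ (Theorem 2). The order $1/d$ cannot be improved (Theorem 3).
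3. *For slow adaptation there is an exact threshold.* It is the same for all homogeneous functions of a given degree, including non-convex and non-differentiable ones (Theorem 4). For degree two and log-normal noise it equals $4/(\sqrt\pi\,(d-2\rho_d))$, where $\rho_d\in(0,1)$ solves an explicit equation.

That noise can help an evolutionary algorithm leave local optima has been observed experimentally [17] and proven on a discrete example [18]. Randomness that vanishes only at global minima has been studied for stochastic gradient descent [19] and built deliberately into derivative-free methods [20]. To our knowledge, no published result gives almost sure log-linear convergence of a standard ES to the global minimum of a multimodal function, or an exact noise threshold for an adaptive ES in finite dimension.

Section 2 defines the model. Section 3 explains the mechanism and computes the effect of one iteration. Section 4 establishes log-linear behavior, and Section 5 determines the sign of the rate. Section 6 discusses the results. The proofs are collected in the appendix.

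### Preliminary notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N$ for a standard normal vector in $\mathbb R^d$, and $p_{\mathcal N}$ for its density. Probability and expectation are $\Pr$ and $E$. For a measure $\mu$ and a transition kernel $P$, we set $\mu(\phi)=\int\phi\,d\mu$ and $P\phi(z)=\int\phi(y)P(z,dy)$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

## 2 Mathematical model for the fitness function and for the algorithm

### 2.1 Fitness function model

We place the optimum at the origin. For a strictly increasing $g$ and a *noise strength* $s>0$, an evaluation returns

$$\mathcal F(x)=g\big(f(x)\,\xi\big),\qquad \xi=e^{s\eta}. \tag{3}$$

We assume that $\eta$ has a bounded density $p_\eta$, positive on an open interval (bounded or not) and zero elsewhere, and that $E e^{t\eta}<\infty$ for all real $t$. This includes log-normal noise and uniform noise on $[0.5,1.5]$.

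Let $\zeta$ be the difference of two independent copies of $\eta$. Its density $p_\zeta(t)=\int p_\eta(u)p_\eta(u+t)\,du$ is even, continuous and maximal at $0$. It is positive wherever $0<\Pr(\zeta<t)<1$. We set

$$M(t)=Ee^{t\zeta},\qquad \beta=4p_\zeta(0)=4\int p_\eta^2,\qquad G(t)=\Pr(s\zeta<t). \tag{4}$$

Thus $G(0)=1/2$ and $0\le G'\le G'(0)=\beta/(4s)$.

**Definition 1.** *A function $h$ is* homogeneous of degree $\alpha>0$ *if it is continuous, positive outside $0$, and $h(tx)=t^\alpha h(x)$ for $t>0$. A function $f$ is* admissible *if it is continuous, positive outside $0$, and there are homogeneous functions $h_0,h_\infty$, of degrees $\alpha_0,\alpha_\infty$, such that $f(x)/h_0(x)\to1$ as $x\to0$ and $f(x)/h_\infty(x)\to1$ as $\|x\|\to\infty$.*

For example, the Rastrigin function $\sum_i\big(x_i^2+10(1-\cos2\pi x_i)\big)$ is admissible, with $h_0(x)=(1+20\pi^2)\|x\|^2$ and $h_\infty(x)=\|x\|^2$.

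### 2.2 The (1+1)-ES with success rule and reevaluation

The algorithm has a target success probability $p\in(0,1/2)$ and an adaptation rate $c\in(0,1]$. Its state $(X_n,\sigma_n)$ lies in $\mathsf X=(\mathbb R^d\setminus\{0\})\times(0,\infty)$. In iteration $n$ it samples the offspring $Y_n=X_n+\sigma_n\mathcal N_n$ and evaluates both $Y_n$ and $X_n$ with fresh noise. The iteration is a *success* if the offspring obtains the smaller value, and a *failure* otherwise. The indicator of success does not involve $g$:

$$S_n=1_{\{s\zeta_n<\ln f(X_n)-\ln f(Y_n)\}}. \tag{5}$$

Here the $\mathcal N_n$ and $\zeta_n$ are independent copies of $\mathcal N$ and $\zeta$. The update is

$$X_{n+1}=X_n+S_n\sigma_n\mathcal N_n,\qquad \sigma_{n+1}=\sigma_n\,e^{c(S_n-p)}. \tag{6}$$

For $p=1/5$ this is the usual form of the one-fifth success rule [21, 6].

**Remark 1.** Replacing $(f,s)$ by $(f^{2/\alpha},2s/\alpha)$ leaves Eq. 5 unchanged. When studying a single homogeneous function, we can therefore assume that its degree is two.

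## 3 Motivation: when does noise help, and when does it harm?

### 3.1 Informal remarks on the noise model

Suppose that the search contracts around a point where $f>0$. Parent and offspring then have almost the same value of $\ln f$, and the noise decides the comparison. The success probability approaches $1/2>p$, so the step-size grows again. Only at the zero of $f$ do the differences of $\ln f$ survive the contraction. The noise thus rules out every limit except the global minimum.

The same noise makes the search diffuse, and in dimension $d$ diffusion drives it away from the optimum with a strength proportional to $d$. The question is whether selection can overcome this.

### 3.2 One iteration on a homogeneous function

Let $f=h$ be homogeneous of degree two, and let the state be $(z,1)$. With $Y=z+\mathcal N$, define

$$A=G\Big(\ln\frac{h(z)}{h(Y)}\Big),\quad A'=G'\Big(\ln\frac{h(z)}{h(Y)}\Big),\quad q(z)=EA,\quad L\phi(z)=E\big[A\,(\phi(Y)-\phi(z))\big]. \tag{7}$$

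So $q(z)$ is the success probability, and $L\phi$ is the expected change of $\phi$ at the parent. We also set

$$T_+(z)=\|z\|^2,\qquad T_-(z)=h(z)^{-d/2}.$$

A large $T_+$ means that the step-size is much smaller than the distance to the optimum. A large $T_-$ means that it is much larger.

**Lemma 1.** *For every $z\ne0$,*

$$LT_+(z)=E\big[(2d-\|\mathcal N\|^2)A\big]-4EA'. \tag{8}$$

*Proof:* see Appendix A.1.

The first term is the diffusion, of order $d$. The second is the selection, at most $\beta/s$ in size. No derivative of $h$ appears, which is why the conditioning plays no role in the noise tolerance. A related independence of the Hessian was derived heuristically for additive noise by Beyer and Arnold [22].

**Lemma 2.** *We have $q\to1/2$ as $T_+\to\infty$, and $q\to0$ as $T_-\to\infty$. For $a\in(0,1)$,*

$$LT_\pm^a=\big(\psi_\pm(a)+o(1)\big)\,T_\pm^{a-1}\qquad\text{as }T_\pm\to\infty, \tag{9}$$

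*where, with $\omega=p_{\mathcal N}(0)\operatorname{vol}\{h\le1\}$,*

$$\psi_+(a)=a\Big(a-1+\frac d2-\frac\beta s\Big),\qquad \psi_-(a)=\omega\Big(\frac{M((1-a)sd/2)}{1-a}-M(sd/2)\Big).$$

*Proof:* see Appendix A.2.

The signs of $\psi_\pm$ do not depend on $h$. Lamperti's analysis of passage times [23] suggests the following picture. If $\psi_\pm$ vanishes at $a_\pm\in(0,1)$, an excursion to large values of $T_\pm$ lasts more than $t$ iterations with probability about $t^{-a_\pm}$. Adaptation ends such excursions only after about $1/c$ iterations. For small $c$, the regime with the smaller exponent should therefore occupy almost all of the time. Theorem 4 confirms this conclusion.

## 4 Log-linear behavior on multimodal functions

### 4.1 Stability on homogeneous functions

As in the noiseless case [6], on a homogeneous function the normalized parent $Z_n=X_n/\sigma_n$ is a Markov chain on $\mathbb R^d\setminus\{0\}$:

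$$Z_{n+1}=e^{-c(S_n-p)}(Z_n+S_n\mathcal N_n). \tag{10}$$

We denote its kernel by $P$.

**Proposition 1.** *Let $h$ be homogeneous of degree two. The chain $(Z_n)_n$ has a unique invariant probability measure $\mu$. For $a\in(0,1)$, the function $T_-^a$ is $\mu$-integrable, and so is $T_+^a$ if $ac\le1-2p$. In particular $\ln\|z\|$ is $\mu$-integrable. For bounded measurable $\phi$, the sum $\sum_n|P^n\phi-\mu(\phi)|$ is bounded on compact subsets of $\mathbb R^d\setminus\{0\}$.*

*Proof:* see Appendix A.3.

We define the *rate* of $h$ as

$$\gamma(h)=c\,\big(\mu(q)-p\big), \tag{11}$$

and extend the definition to other degrees by Remark 1.

### 4.2 From the homogeneous models to the function

**Theorem 1 (Global log-linear behavior).** *Let $f$ be admissible, and let $\gamma_0=\gamma(h_0)$ and $\gamma_\infty=\gamma(h_\infty)$. The following holds for every initial state in $\mathsf X$.*

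*(i) If $\gamma_0<0$ and $\gamma_\infty<0$, then almost surely*

$$\lim_n\frac1n\ln\|X_n\|=\lim_n\frac1n\ln\sigma_n=\gamma_0. \tag{12}$$

*(ii) If $\gamma_0>0$, then $\Pr(X_n\to0)=0$. If also $\gamma_\infty>0$, then almost surely both limits in Eq. 12 exist and equal $\gamma_\infty$.*

*Proof:* see Appendix A.4.

The proof uses a potential that penalizes a mismatched step-size, as in [7]. It couples the run with a run on a model function, an idea that also underlies the local result of [13]. Here the coupling is needed only over blocks of fixed length, and it is available everywhere outside a compact subset of $\mathsf X$.

## 5 The sign of the rate

### 5.1 Weak noise: the convergent case

**Theorem 2 (Noise tolerance independent of the conditioning).** *There is $\kappa>0$, depending only on $p$ and on the law of $\eta$, with the following property. For all $d\ge1$, $c\in(0,1]$ and $0<s\le\kappa/d$, and every $h(x)=x^THx$ with $H$ symmetric positive definite,*

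$$\gamma(h)\le-\kappa\min\Big\{c,\ \frac{\lambda_{\min}(H)}{\operatorname{Tr}H}\Big\}.$$

*Proof:* see Appendix A.5.

When the comparisons are reliable, $h$ decreases. When they are not, $EA'$ is large and $\|x\|^2$ decreases by Lemma 1. The proof uses a weighted sum of these two quantities and of $\sigma^2$. The last term is borrowed from the analysis of stochastic trust-region methods [24]. Together, Theorems 1 and 2 give the following.

**Corollary 1 (Almost sure global convergence).** *Let $f$ be admissible with $h_0(x)=x^TH_0x$ and $h_\infty(x)=x^TH_\infty x$, and let $0<s\le\kappa/d$. From every initial state, Eq. 12 holds almost surely, with $\gamma_0\le-\kappa\min\{c,\lambda_{\min}(H_0)/\operatorname{Tr}H_0\}$.*

On the Rastrigin function, with $c\ge1/d$, the rate is therefore at most $-\kappa/d$.

**Comparison with previous results.** The order $\lambda_{\min}(H)/\operatorname{Tr}H$ is the one obtained in [8] for noiseless convex quadratics. The term $c$ is unavoidable, since $\gamma\ge-cp$. Compared with [14], the algorithm does not know the distance to the optimum, the function can be ill-conditioned and multimodal, log-normal noise is covered, and the limit holds almost surely instead of in probability. Compared with [13], the start is arbitrary, the limit is the global minimum, and the probability is one. Arbitrarily weak bounded noise suffices for this.

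### 5.2 Strong noise: the divergent case

**Theorem 3.** *Let $h$ be homogeneous of degree two. If $9+\beta/s<cpd/32$, then $\gamma(h)>0$.*

*Proof:* see Appendix A.6.

For fixed $c$ and $p$ there is thus a constant $C$ such that, for $d\ge C$ and $s\ge C/d$, the algorithm diverges log-linearly on every function of Corollary 1.

### 5.3 The critical noise strength

**Theorem 4 (Exact threshold).** *For every $d\ge1$, the system*

$$\rho=\frac d2-\frac\beta s,\qquad M\Big(\frac{\rho sd}2\Big)=\rho\,M\Big(\frac{sd}2\Big) \tag{13}$$

*has a unique solution $(s_d,\rho_d)\in(0,\infty)\times(0,1)$. For every $p\in(0,1/2)$ and every homogeneous $h$ of degree $\alpha$,*

$$\lim_{c\to0}\frac{\gamma(h)}c=\begin{cases}-p&\text{if }s<\alpha s_d/2,\\[2pt] \tfrac12-p&\text{if }s>\alpha s_d/2.\end{cases}$$

*Proof:* see Appendix A.7.

With Theorem 1, this gives a sharp criterion on multimodal functions.

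**Corollary 2.** *Let $f$ be admissible with $\alpha_\infty\ge\alpha_0$, and fix $s$. For all sufficiently small $c$ and every initial state, almost surely:*

1. *if $s<\alpha_0s_d/2$, the ES converges log-linearly to the global minimum;*
2. *if $s>\alpha_0s_d/2$, it does not converge to the global minimum;*
3. *if $s>\alpha_\infty s_d/2$, it diverges log-linearly.*

Since $s_d=2\beta/(d-2\rho_d)$, we have $s_d>2\beta/d$, and $s_d<2\beta/(d-2)$ for $d\ge3$. For standard normal $\eta$, $\beta=2/\sqrt\pi$ and $M(t)=e^{t^2}$. This gives $s_2\approx1.36$, $s_{10}\approx0.238$ and $s_{40}\approx0.057$.

For $\xi$ uniform on $[0.5,1.5]$, as in the experiments of [14], we may take $s=1$ and $\beta=4$. On the sphere function $\|x\|^2$ and on the Rastrigin function alike, the slowly adapting ES then converges to the global minimum for $d\le8$ and diverges for $d\ge10$.

## 6 Discussion

Log-linear convergence under multiplicative noise, proven in [14] for an idealized step-size, also holds for the success rule with reevaluation, up to a noise strength of order $1/d$. In that range the noise brings a guarantee that the noiseless algorithm lacks: the limit is the global minimum with probability one. For slow adaptation the boundary of the range is given by Eq. 13, and the shape of the level sets does not enter.

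This has a consequence for benchmarking. Without noise, a comparison-based algorithm cannot distinguish $f$ from $f+1$, so it cannot recognize a global minimum locally. Multiplicative noise supplies that information. In this respect a noisy test function can be easier than its noiseless version.

The analysis has the following limitations.

1. The rates are asymptotic. We do not bound the time needed to reach the basin of the global minimum, and we expect it to be very large when the noise is weak compared with the barriers.
2. The exact threshold is a statement for $c\to0$. How small $c$ must be depends on the function, the dimension, $p$ and the noise. The case $s=\alpha s_d/2$ is not decided. For fixed $c$, Theorems 2 and 3 locate the transition only up to a constant factor, and Theorem 3 needs a large dimension.
3. The noise is positive, the minimal value of $f$ is zero, and the parent is reevaluated in every iteration. Keeping the old value of the parent, as in [14], lowers the success probability [2] and defines a different process.

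## Appendix

We use three published results.

**(R1)** [25, Theorems 14.0.1 and 15.0.1] Let $P$ be irreducible and aperiodic. Suppose that $PV\le(1-\delta)V+C1_K$ for a finite function $V\ge1$, a small set $K$ and some $\delta>0$. Then $P$ has a unique invariant probability measure $\mu$, $\mu(V)<\infty$, and $\sum_n|P^n\phi-\mu(\phi)|\le C'V$ for some $C'$ and all $|\phi|\le V$.

**(R2)** [26] Let $(\mathcal M_j)$ be a martingale with $\mathcal M_0=0$ whose increments have second moments at most $v$. Then $\mathcal M_j/j\to0$ almost surely. For $u>0$, $\Pr(\exists j:|\mathcal M_j|\ge u+j)\le\sum_{j\ge1}v/(u+j)^2\le v/u$.

**(R3)** [27, Theorem 8] There is an absolute constant $C_1\ge1$ such that every nonzero polynomial $\Delta$ of degree at most two in $\mathcal N$ satisfies $\Pr\big(|\Delta|\le\delta\,(E\Delta^2)^{1/2}\big)\le C_1\sqrt\delta$ for all $\delta>0$.

### A.1 Proof of Lemma 1

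For $t>0$, the substitution $y\mapsto ty$ and homogeneity give

$$\int G\Big(\ln\frac{h(z)}{h(y)}+2\ln t\Big)p_{\mathcal N}(y-z)\,dy=\int G\Big(\ln\frac{h(z)}{h(y)}\Big)\,t^d\,p_{\mathcal N}(ty-z)\,dy.$$

Since $G$ and $G'$ are bounded, we may differentiate under both integrals at $t=1$. This yields $2EA'=E[A(d-\langle Y,\mathcal N\rangle)]$. Eq. 8 follows from $\|Y\|^2-\|z\|^2=2\langle Y,\mathcal N\rangle-\|\mathcal N\|^2$. □

### A.2 Proof of Lemma 2

*The limit $T_+\to\infty$.* For fixed $\mathcal N$, homogeneity and uniform continuity near the unit sphere give $h(Y)/h(z)\to1$. So $A\to1/2$ and $A'\to\beta/(4s)$, boundedly, and $q\to1/2$.

Let $J=\|Y\|^2-\|z\|^2=2\langle z,\mathcal N\rangle+\|\mathcal N\|^2$. By Lemma 1, $E[AJ]\to d/2-\beta/s$. Also $E[AJ^2]/T_+\to2$ and $E|J|^3=O(T_+^{3/2})$. For all $u\ge-1$,

$$\big|(1+u)^a-1-au-\tfrac12a(a-1)u^2\big|\le C|u|^3.$$

Taking $u=J/T_+$ gives $LT_+^a=\big(a(d/2-\beta/s)+a(a-1)+o(1)\big)T_+^{a-1}$.

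*The limit $T_-\to\infty$, that is, $z\to0$.* Let $a<1$ be any real number. The substitution $y=\sqrt{h(z)}\,v$ gives

$$E[A\,T_-(Y)^a]=T_-(z)^{a-1}\int G(-\ln h(v))\,h(v)^{-ad/2}\,p_{\mathcal N}\big(\sqrt{h(z)}\,v-z\big)\,dv.$$

We have $\operatorname{vol}\{\ln h\le t\}=e^{td/2}\operatorname{vol}\{h\le1\}$. By Fubini's theorem, $\int G(-t)e^{ut}dt=M(su)/u$ for $u>0$. Dominated convergence therefore gives

$$E[A\,T_-(Y)^a]=\Big(\omega\,\frac{M((1-a)sd/2)}{1-a}+o(1)\Big)T_-^{a-1}. \tag{14}$$

For $a=0$ this reads $q=(\omega M(sd/2)+o(1))/T_-$. Eq. 9 follows from $LT_-^a=E[A\,T_-(Y)^a]-qT_-^a$. □

### A.3 Proof of Proposition 1

We first quantify the effect of the step-size update.

**Lemma 3.** *Let $a\in(0,1)$ and $T\in\{T_+,T_-\}$. There are constants $R,\kappa,C$, independent of $c\in(0,1]$, such that $PT^a\le C(1+T^a)$ everywhere, and such that*

$$-Cc\,T^a\le PT^a-T^a-LT^a\le-\kappa c\,T^a\qquad\text{on }\{T>R\} \tag{15}$$

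*whenever $T=T_-$ or $ac\le1-2p$.*

*Proof.* Let $v=2ac$ if $T=T_+$, and $v=-adc$ if $T=T_-$. By Eq. 10,

$$PT^a=e^{-v(1-p)}E[A\,T(Y)^a]+e^{vp}(1-q)T^a.$$

The first claim follows from $E\|Y\|^{2a}\le C(1+\|z\|^{2a})$ and $\sup_zE\|Y\|^{-ad}<\infty$.

The same expression with $v=0$ equals $T^a+LT^a$. By Lemma 2, the pair $\big(E[A\,T(Y)^a]/T^a,\ 1-q\big)$ tends to $(1/2,1/2)$ as $T=T_+\to\infty$, and to $(0,1)$ as $T=T_-\to\infty$. Hence $(PT^a-T^a-LT^a)/T^a$ equals, respectively,

$$e^{-v(1/2-p)}\cosh(v/2)-1+c\cdot o(1)\qquad\text{and}\qquad e^{-adcp}-1+c\cdot o(1),$$

where $o(1)$ is uniform in $c$. In the first case, $\cosh(v/2)\le e^{v^2/8}\le e^{v(1/2-p)/2}$ when $ac\le1-2p$. This proves Eq. 15. □

*Proof of Proposition 1.* Let $K,K'$ be compact subsets of $\mathbb R^d\setminus\{0\}$. The failure probability $1-q$ is continuous and positive, and a failure multiplies $Z_n$ by $e^{cp}$. Start in $K$. After sufficiently many failures, every offspring in $e^{c(1-p)}K'$ has a smaller value of $h$ than the parent, and is accepted with probability at least $1/2$. So for all large $n$ there is $\varepsilon_n>0$ with

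$$P^n(z,\cdot)\ge\varepsilon_n\operatorname{vol}(\,\cdot\cap K')\qquad\text{for all }z\in K.$$

The chain is thus irreducible and aperiodic, and compact sets are small.

Let $V=1+T_+^a+T_-^b$ with $a,b\in(0,1)$ and $ac\le1-2p$. When one of $T_+,T_-$ tends to infinity, the other tends to zero. By Lemmas 2 and 3, $\limsup PV/V<1$ both as $\|z\|\to\infty$ and as $z\to0$, and $PV$ is bounded on compact sets. All claims now follow from (R1). □

### A.4 Proof of Theorem 1

An admissible function has the two properties

$$\ln\frac{f(y)}{f(x)}\ge\min(\alpha_0,\alpha_\infty)\ln\frac{\|y\|}{\|x\|}-C\qquad\text{for }\|y\|\ge\|x\|>0, \tag{16}$$

$$\frac{f(y)}{f(x)}\to1\quad\text{as }\frac{\|y-x\|}{\|x\|}\to0,\ \text{uniformly in }x\ne0. \tag{17}$$

Eq. 16 holds because $f$ is within constant factors of $\|x\|^{\alpha_0}$ on the unit ball and of $\|x\|^{\alpha_\infty}$ outside it. For Eq. 17 it suffices to consider sequences along which $x$ tends to $0$, to infinity, or to a nonzero point. One then uses $h_0$, $h_\infty$, or the continuity of $f$.

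We need two lemmas.

**Lemma 4.** *Let $K\subset\mathsf X$ be compact and $r>0$. For all sufficiently large $j$ there is $\varepsilon_j>0$ such that, for every initial state in $K$ and every $c\in(0,1]$,*

$$\Pr\big(S_0=\dots=S_{j-1}=1,\ r\le\|X_j\|\le2r\big)\ge\varepsilon_j.$$

*Proof.* Divide the segment from $X_0$ to $\frac32rX_0/\|X_0\|$ into $j$ equal parts. For $i=1,\dots,j$, require $Y_{i-1}$ to fall within distance $1/j$ of the end of the $i$-th part and to be accepted. The segments have bounded length and stay away from the origin. So for large $j$, by Eq. 17, each such offspring is accepted with probability at least $1/4$. The first $j$ step-sizes lie in a compact subset of $(0,\infty)$ that does not depend on $c$. Each target ball is therefore hit with probability bounded below. □

Let $B=2/\min(p,1/2-p)$ and $D(z)=\big|\ln\|z\|\big|$. Define

$$W^\pm(x,\sigma)=\ln\sigma\pm B\,D(x/\sigma),\qquad W_n^\pm=W^\pm(X_n,\sigma_n).$$

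Since $B\ge1$, both $\ln\|x\|$ and $\ln\sigma$ lie between $W^-$ and $W^+$. Let $\Gamma(x)=\gamma_0$ if $\|x\|\le1$, and $\Gamma(x)=\gamma_\infty$ otherwise.

**Lemma 5.** *(a) $E[(W_1^\pm-W_0^\pm)^2]$ is bounded over all initial states.*

*(b) There is $C_0$ such that, for every $n\ge1$, there is a compact set $K_n\subset\mathsf X$ with*

$$\pm\big(E[W_n^\pm-W_0^\pm]-n\Gamma(x)\big)\le C_0\qquad\text{for all initial states }(x,\sigma)\notin K_n. \tag{18}$$

*Proof.* **Step 1: part (a).** It suffices to bound $E[S_0U^2]$, where $U=\ln(\|Y_0\|/\|x\|)$. If $U\ge0$, Eq. 16 bounds the conditional success probability by $G(C-\kappa U)$, and $u^2G(C-\kappa u)$ is bounded for $u\ge0$.

For the negative part, note that the component of $Y_0/\|x\|$ along $x$ is normal with mean one. Its density on $[-1/2,1/2]$ is at most $1$, whatever its variance. So $\Pr(U\le-t)\le2e^{-t}$ for $t\ge1$.

**Step 2: extreme step-sizes.** Fix $n$, and consider a sequence of initial states, all run with the same variables $\mathcal N_i,\zeta_i$.

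If $\|x\|/\sigma\to\infty$ along the sequence, then $\|Y_i-X_i\|/\|X_i\|\to0$ for $i<n$. By Eq. 17, almost surely $S_i=1_{\{\zeta_i<0\}}$ for all $i<n$, far enough along the sequence.

If $\|x\|/\sigma\to0$, then by Eq. 16 and induction on $i$, almost surely $S_i=0$ for all $i<n$, far enough along the sequence.

In both cases the limiting decisions are the same for all admissible functions.

**Step 3: homogeneous functions.** Let $f=h$ be homogeneous. By Steps 1 and 2, $PD-D$ is bounded. It tends to $-c(1/2-p)$ as $\|z\|\to\infty$, and to $-cp$ as $z\to0$. By the choice of $B$, the bounded functions

$$\phi^\pm=\pm c\,(q-\mu(q))+B\,(PD-D)$$

are nonpositive outside a compact set $K\subset\mathbb R^d\setminus\{0\}$. Since $D$ is $\mu$-integrable, $\mu(\phi^\pm)=0$. Discard the terms before the first visit to $K$ and apply the strong Markov property. For all $n$ and all initial states, this gives

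$$\pm\big(E[W_n^\pm-W_0^\pm]-n\gamma(h)\big)=E\sum_{i<n}\phi^\pm(Z_i)\le\sup_{z\in K}\sum_{i\ge0}|P^i\phi^\pm(z)|. \tag{19}$$

The right-hand side is finite by Proposition 1. Choose $C_0$ so that $C_0-1$ bounds it for both signs and for $h\in\{h_0,h_\infty\}$.

**Step 4: coupling.** Suppose that (b) fails for some $n$. Then Eq. 18 is violated, with a fixed sign, along a sequence of initial states that leaves every compact subset of $\mathsf X$. After extracting a subsequence, either $\|x\|\le1$ throughout or $\|x\|>1$ throughout. Let $h$ be $h_0$ or $h_\infty$ accordingly. We can also assume that one of the following holds:

- $\|x\|/\sigma$ tends to $0$ or to $\infty$;
- $x/\sigma\to z\ne0$, and $\sigma$ tends to $0$ (then $h=h_0$) or to $\infty$ (then $h=h_\infty$).

Run the algorithm on $f$ and on $h$ from the same state, with the same random variables. We claim that almost surely the two runs agree up to time $n$, far enough along the sequence. In the first case this is Step 2.

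In the second case, let $\hat X_i,\hat Y_i$ be the parent and offspring of the run on $h$ started at $(z,1)$. Suppose that both runs eventually take the same decisions as this one before time $i$. Then their parent and offspring at time $i$, divided by $\sigma$, converge to $\hat X_i$ and $\hat Y_i$, which are almost surely nonzero. So for both runs the right-hand side of the inequality in Eq. 5 converges to $\ln h(\hat X_i)-\ln h(\hat Y_i)$. This limit almost surely differs from $s\zeta_i$. The decisions at time $i$ therefore eventually agree too, which proves the claim by induction.

The difference between the two values of $W_n^\pm-W_0^\pm$ thus tends to zero almost surely. It is bounded in $L^2$ by (a), so its expectation tends to zero. This contradicts Eq. 19 and the choice of $C_0$. □

*Proof of Theorem 1.* Fix $n$ and consider the skeleton chain $(X_{jn},\sigma_{jn})_j$. Write $W_{jn}^\pm-W_0^\pm$ as the sum of the conditional expectations of its increments plus a martingale $\mathcal M_j^\pm$. By Lemma 5(a), (R2) applies to $\mathcal M^\pm$, with a constant $v$ that does not depend on the initial state. By Lemma 5(a) and the Borel–Cantelli lemma, $W_{i+1}^\pm-W_i^\pm=o(i)$ almost surely. Linear growth bounds along the skeleton therefore extend to all times.

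**Step 1: the rates.** On the event $\{X_i\to0\}$, the skeleton eventually lies outside $K_n$ and has $\Gamma=\gamma_0$. By Eq. 18, almost surely on this event,

$$\gamma_0-\frac{C_0}n\le\liminf_i\frac{W_i^-}i\le\limsup_i\frac{W_i^+}i\le\gamma_0+\frac{C_0}n.$$

Letting $n\to\infty$ gives Eq. 12 on $\{X_i\to0\}$. In particular, this event has probability zero if $\gamma_0>0$. In the same way, both limits equal $\gamma_\infty$ almost surely on $\{\|X_i\|\to\infty\}$.

**Step 2: convergence.** Let $\gamma_0,\gamma_\infty<0$. Choose $n$ so large that the expected increment of $W^+$ along the skeleton is at most $-1$ outside $K=K_n$. We may assume that $K$ is nonempty.

Start from a state with $W^+\le\min_KW^+-2v$. A first entry of the skeleton into $K$ at step $j$ forces $\mathcal M_j^+\ge2v+j$. By (R2), with probability at least $1/2$ the skeleton never enters $K$.

We now show that such states can be reached from $K$. Given $r>0$, apply Lemma 4 with a multiple $j$ of $n$ so large that $j$ successes give $\sigma_j>r$ from every state in $K$. Then require failures until the first multiple $m>j$ of $n$ with $\sigma_m\le r$. The number $m$ is bounded over $K$. Failure probabilities are continuous and positive on $\mathsf X$. So this event has probability bounded below on $K$. On it, $re^{-n}\le\sigma_m\le r\le\|X_m\|\le2r$, and hence

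$$|W_m^\pm-\ln r|\le n+B(n+1). \tag{20}$$

For small $r$ this gives $W_m^+\le\min_KW^+-2v$.

Thus, from every state in $K$, the probability that the skeleton visits $K$ only finitely often is bounded below by a positive constant. By Lévy's zero-one law, $K$ is almost surely visited only finitely often, from any initial state. It follows that $\limsup_jW_{jn}^+/j\le-1$, and so $X_i\to0$. Step 1 now gives (i).

**Step 3: divergence.** If $\gamma_0,\gamma_\infty>0$, repeat Step 2 with $-W^-$ in place of $W^+$, taking $r$ large in Eq. 20. This gives $\|X_i\|\to\infty$ almost surely, and Step 1 completes (ii). □

### A.5 Proof of Theorem 2

In this proof, constants depend only on $p$ and on the law of $\eta$. Scaling $H$ does not change the algorithm, so we assume $\operatorname{Tr}H=1$ and write $\lambda=\lambda_{\min}(H)$.

**Step 1: one-step bounds.** Start at $(z,1)$ and let

$$\Delta=h(Y)-h(z)=2\langle Hz,\mathcal N\rangle+h(\mathcal N).$$

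Then $E\Delta=1$, so $\ell:=(E\Delta^2)^{1/2}\ge1$. The variable $A$ is a nonincreasing function of $\Delta$, and $A\le1/2$ when $\Delta\ge0$. In particular, $A$ and $\Delta$ have nonpositive covariance, so

$$Lh=E[A\Delta]\le q. \tag{21}$$

By (R3), $E[A|\Delta|]\ge\delta\ell\,(q-C_1\sqrt\delta)$. Choosing $\sqrt\delta=q/(2C_1)$ and writing $\kappa_1=1/(8C_1^2)$, we get

$$E[A|\Delta|]\ge\kappa_1q^3\ell. \tag{22}$$

Lemma 1 gives $LT_+\le2d-4EA'$. Finally, since $c\le1$ and $2cp\le1$,

$$E\sigma_1^2-1=qe^{-2cp}(e^{2c}-1)-(1-e^{-2cp})\le c\,(7q-p).$$

**Step 2: the potential.** Let $u=\kappa_1p^2/14^3$. Distinguishing $q\le p/14$ from $q>p/14$ shows that

$$7uq-\kappa_1q^3/2\le up/2\qquad\text{for all }q\in[0,1]. \tag{23}$$

Let $q_0=up/16$, and choose $\varepsilon\in(0,1/2)$ with $2\sqrt{2\varepsilon}\le\kappa_1q_0^3/2$. Let $m>0$ be the minimum of $p_\zeta$ on the compact set $\{t:\varepsilon\le\Pr(\zeta<t)\le1/2\}$, and let $\theta=1/(\varepsilon m)$. We assume $2\theta sd\le up/8$, which is a condition of the form $s\le\kappa/d$. Define

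$$\Phi(x,\sigma)=h(x)+\theta s\|x\|^2+\frac uc\,\sigma^2.$$

By Step 1,

$$E\Phi(X_1,\sigma_1)-\Phi(z,1)\le Lh+\frac{up}8-4\theta s\,EA'+u(7q-p). \tag{24}$$

We claim that the right-hand side is at most $-up/4$.

Suppose first that $\Pr(\varepsilon\le A\le1/2)>\varepsilon$. On this event $sA'\ge m$, so $\theta s\,EA'\ge1$. By Eq. 21, the right-hand side of Eq. 24 is at most $1+up/8-4+7u\le-1$.

Otherwise $E[A^21_{\{\Delta>0\}}]\le\varepsilon^2+\varepsilon\le2\varepsilon$. By the Cauchy–Schwarz inequality and Eq. 22,

$$Lh=2E[A\Delta1_{\{\Delta>0\}}]-E[A|\Delta|]\le\ell\,\big(2\sqrt{2\varepsilon}-\kappa_1q^3\big).$$

If $q\ge q_0$, this gives $Lh\le-\kappa_1q^3/2$. If $q<q_0$, Eq. 21 gives $Lh\le q_0$. In both cases $Lh\le2q_0-\kappa_1q^3/2$. By Eq. 23, the right-hand side of Eq. 24 is then at most $up\,(\frac18+\frac18+\frac12-1)=-up/4$. This proves the claim.

**Step 3: the sign.** Take $\sigma_0=1$ and $Z_0\sim\mu$. The function $\ln\Phi(\cdot,1)$ is $\mu$-integrable, and $\Phi(X_1,\sigma_1)=\sigma_1^2\,\Phi(Z_1,1)$. By stationarity, the inequality $\ln t\le t-1$, and Step 2,

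$$2\gamma(h)=E\ln\frac{\Phi(X_1,\sigma_1)}{\Phi(Z_0,1)}\le-\frac{up}4\,\mu\Big(\frac1{\Phi(\cdot,1)}\Big)<0. \tag{25}$$

Hence $\mu(q)<p$. With $p'=(p+1/2)/2$, Markov's inequality gives $\mu(q\le p')\ge1-p/p'>0$.

**Step 4: the size.** Since $\ln(1+t)\le t$, an iteration started at $(z,1)$ succeeds whenever

$$h(\mathcal N)<U:=-s\,h(z)\,\zeta-2\langle Hz,\mathcal N\rangle.$$

The variable $U$ is a sum of two independent symmetric variables, and $\|Hz\|^2\ge\lambda h(z)$. So $U$ is symmetric, with density at most

$$b=\min\Big\{\frac{\beta}{4s\,h(z)},\ \frac1{\sqrt{\lambda h(z)}}\Big\}.$$

For $t>0$, $q(z)\ge\Pr(U>t)-\Pr(h(\mathcal N)\ge t)\ge1/2-bt-1/t$. Taking $t=b^{-1/2}$ gives $q(z)\ge1/2-2\sqrt b$.

On $\{q\le p'\}$, therefore, $b$ is bounded below, so $s\,h(z)\le C$ and $\lambda h(z)\le C$. As $\|z\|^2\le h(z)/\lambda$, we get $\Phi(z,1)\le C(1/\lambda+1/c)$ on this set. Inserting this in Eq. 25 proves the theorem. □

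### A.6 Proof of Theorem 3

The hypothesis implies $d\ge8$. Write $T=\|z\|^2$, and set

$$w=\frac d{T+d},\qquad U=\frac{\|Y\|^2}{T+d},\qquad \varepsilon=\frac{9+\beta/s}d.$$

Then $EU=1$ and $\varepsilon<cp/32$.

The variable $\|Y\|^2$ has the chi-square law with $d+2J$ degrees of freedom, where $J$ is Poisson with mean $T/2$. Hence $E\|Y\|^{-2}=E[1/(d-2+2J)]$. The identity $\frac T2E\phi(J)=E[J\phi(J-1)]$ gives

$$(T+d-4)\,E\|Y\|^{-2}=E\frac{2J}{d-4+2J}+E\frac{d-4}{d-2+2J}\le1.$$

So $E[(U-1)^2/U]=E[1/U]-1\le8/(T+d)$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$(T+d)\,E[A(1-U)]=E[(\|\mathcal N\|^2-d)A]+4EA'\le\sqrt{2dq}+\frac\beta s\le\frac{dq}2+1+\frac\beta s.$$

Since $1/U-1=(1-U)+(U-1)^2/U$, these bounds give

$$E[A(1/U-1)]\le(q/2+\varepsilon)\,w. \tag{26}$$

We use Eq. 26 twice. First, $\ln(\|Y\|^2/T)=\ln U+\ln(1+d/T)\ge1-1/U+w$. Stationarity of $\ln\|Z_n\|$ therefore gives

$$2\gamma(h)=\mu(L\ln T)\ge\mu\big((q/2-\varepsilon)w\big).$$

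Second, by Eq. 10, Eq. 26 and $w\le1$,

$$P(d/T)\le e^{-2cp}\,d/T+e^{2c}\,w\,E[A/U]\le e^{-2cp}\,d/T+e^{2c}(3q/2+\varepsilon)\,w.$$

The function $d/T\le CT_-^{2/d}$ is $\mu$-integrable and is at least $w$. Also $e^{-2c}(1-e^{-2cp})\ge cp/8$. Integrating against $\mu$ yields $\mu\big((3q/2+\varepsilon)w\big)\ge\frac{cp}8\mu(w)$.

Combining the two inequalities gives $2\gamma(h)\ge\big(\frac{cp}{24}-\frac{4\varepsilon}3\big)\mu(w)>0$. □

### A.7 Proof of Theorem 4

By Remark 1 we may assume $\alpha=2$.

**Lemma 6.** *Eq. 13 has a unique solution in $(0,\infty)\times(0,1)$. If $s<s_d$, then $\psi_+<0<\psi_-$ on some nonempty open subinterval of $(0,1)$. If $s>s_d$, then $\psi_-<0<\psi_+$ on some such interval.*

*Proof.* The function $\Lambda(t)=M(t)/t$ is strictly log-convex on $(0,\infty)$ and tends to infinity at both ends. Let $t_*$ be its minimizer. We first show that $\beta>t_*$.

By symmetry of $\zeta$, $\beta^2\Lambda'(\beta)=E\chi(\beta|\zeta|)$, where $\chi(t)=t\sinh t-\cosh t$ is increasing on $[0,\infty)$. By Eq. 4, the density of $\beta|\zeta|$ is at most $1/2$. So $\beta|\zeta|$ stochastically dominates the uniform law on $[0,2]$, and

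$$\beta^2\Lambda'(\beta)\ge\tfrac12\int_0^2\chi(t)\,dt=e^{-2}>0.$$

If $sd/2>t_*$, let $\rho_-(s)$ be the unique $\rho\in(0,1)$ with $\Lambda(\rho sd/2)=\Lambda(sd/2)$. Otherwise there is no such $\rho$, and we set $\rho_-(s)=1$. The function $\rho_-$ is continuous, positive and nonincreasing, and it tends to zero as $s\to\infty$. The function $\rho_+(s)=d/2-\beta/s$ increases strictly from $-\infty$ to $d/2$. The two functions therefore agree at exactly one point $s_d$.

At that point $\rho_+>0$, so $s_dd/2>\beta>t_*$. Hence $\rho_-(s)<1$ for $s\ge s_d$. This proves existence and uniqueness for Eq. 13.

For $\rho\in(0,1)$, $\psi_\pm(1-\rho)$ has the sign of $\rho_\pm(s)-\rho$. If $s<s_d$, take $\rho$ between $\max(\rho_+(s),0)$ and $\rho_-(s)$. If $s>s_d$, take $\rho$ between $\rho_-(s)$ and $\min(\rho_+(s),1)$. □

*Proof of Theorem 4.* Let $(T,\bar T)=(T_-,T_+)$ if $s<s_d$, and $(T,\bar T)=(T_+,T_-)$ if $s>s_d$. We show that for every sufficiently large $R$,

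$$\mu(T\le R)\to0\qquad\text{as }c\to0. \tag{27}$$

The function $q$ does not depend on $c$. By Lemma 2, Eq. 27 implies $\mu(q)\to0$ in the first case and $\mu(q)\to1/2$ in the second. The theorem then follows from Eq. 11.

Choose $a<\bar a$ in the interval given by Lemma 6, and choose $b$ with $a/\bar a<b<1$. Assume $c\le1-2p$, so that all powers of $T$ and $\bar T$ with exponent in $(0,1)$ are $\mu$-integrable. The constants below may depend on $R$, but not on $c$.

For large $R$, the sets $\{T>R\}$ and $\{\bar T>R\}$ are disjoint, and the complement $K$ of their union is compact. By Lemmas 2 and 3,

$$PT^b-T^b\le C-\kappa c\,T^b\qquad\text{everywhere}, \tag{28}$$

$$PT^a-T^a\ge\kappa\,T^{a-1}-Cc\,T^a\qquad\text{on }\{T>R\}, \tag{29}$$

$$P\bar T^{\bar a}-\bar T^{\bar a}\le-\kappa\big(\bar T^{\bar a-1}+c\,\bar T^{\bar a}\big)\le-\kappa\,c^{1-\bar a}\qquad\text{on }\{\bar T>R\}. \tag{30}$$

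The last inequality follows by distinguishing $\bar T\le1/c$ from $\bar T>1/c$. We now apply $\mu(P\phi-\phi)=0$ to three integrable functions $\phi$.

**Step 1: $\phi=T^b$.** Eq. 28 gives $\mu(T^b)\le C/c$. Since $a<b$, Jensen's inequality gives $\mu(T^a)\le Cc^{-a/b}$.

**Step 2: $\phi=\max(T,R)^a$.** On $\{T\le R\}$ we have $P\phi-\phi\ge0$. On $\{T>R\}$ we have $P\phi-\phi\ge PT^a-T^a$. By Eq. 29 and Step 1,

$$\mu\big(T^{a-1}1_{\{T>R\}}\big)\le Cc^{1-a/b}. \tag{31}$$

Choose $r$ such that the shell $\Sigma=\{r/2\le\|z\|\le2r\}$ lies in $\{T>R\}$. Apply Lemma 4 to $K\times\{1\}$, with a fixed $j$. When $c$ is so small that $e^{cj}\le2$, the event in that lemma implies $Z_j\in\Sigma$. Invariance gives $\mu(\Sigma)\ge\varepsilon_j\mu(K)$. Since $T$ is bounded on $\Sigma$, Eq. 31 yields

$$\mu(K)\le Cc^{1-a/b}. \tag{32}$$

**Step 3: $\phi=\bar T^{\bar a}1_{\{\bar T>R\}}$.** On $\{\bar T>R\}$, Eq. 30 gives $P\phi-\phi\le-\kappa c^{1-\bar a}$. On $\{\bar T\le R\}$, Lemma 3 gives $P\phi\le C$.

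We claim that moreover $P\phi\le C/T$ on $\{T>R\}$. Only large values of $T$ need attention, and for these a failure leads to a point where $\phi=0$. It remains to bound the contribution of a success.

- If $T=T_-$, it is at most $E[A\|Y\|^{2\bar a}]\le C\,E[A\,T_-(Y)^{-2\bar a/d}]$, which is $O(1/T)$ by Eq. 14.
- If $T=T_+$, it is at most $C\,E[\|Y\|^{-\bar ad}1_{\{\|Y\|\le C\}}]$, which decays exponentially in $T$.

This proves the claim. Integrating against $\mu$ and using Eqs. 31 and 32,

$$\kappa\,c^{1-\bar a}\,\mu(\bar T>R)\le C\mu(K)+C\mu\big(T^{-1}1_{\{T>R\}}\big)\le Cc^{1-a/b}.$$

Consequently

$$\mu(T\le R)=\mu(K)+\mu(\bar T>R)\le Cc^{1-a/b}+Cc^{\bar a-a/b}.$$

Both exponents are positive by the choice of $b$. This proves Eq. 27. □
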